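# Random Composite Trees on Binary Noise with Sparse Feature Sampling: Exact Error Exponents and a Sharp Depth Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the DeSalvo–Mohri guarantee for random composite trees can be improved on pure noise. There are $m$ examples with fair binary labels and at most polynomially many independent continuous features. Each node maximizes information gain over $r$ random features, a fraction $\eta$ of the total. Leaf classifiers have VC-dimension $m^{o(1)}$ and fit at least as well as majority vote.

For $\eta\le m^{-1/2}$ and depth $\tau\log^2m$ with $0<\tau<3/\pi^2$, we find the exact exponent of the expected generalization gap. For $r=m^{\beta+o(1)}$ with $0\le\beta<1$, we also find the exponent of the expected DeSalvo–Mohri penalty, which is strictly worse. A local penalty attains the true exponent, and no valid penalty does better.

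For polylogarithmic $r$ and $\eta=o(\log^{-4}m)$, the training error falls from $1/2$ to $0$ at depth $(3/\pi^2)\log^2m$. The guarantee becomes trivial at exactly three quarters of that depth. The proofs rest on a local limit theorem for the position of the best split.

## Introduction

Random Forests (Breiman 2001) grow trees by randomized node optimization (RNO). A node draws $r$ features from a set $F$ and takes the best threshold split among them. DeSalvo and Mohri (2016) use information gain as the criterion, attach classifiers to the leaves, and call the result a *random composite tree*. Their guarantee charges each leaf the smaller of a complexity term and the fraction of the sample that it classifies correctly.

The quality of such a bound depends on the leaf sizes that RNO actually produces. We work these out when the labels are fair coins and the features are independent and continuous, so that all training accuracy above $1/2$ is overfitting. We assume that $|F|$ is at most polynomial in the sample size $m$. The leaf classifiers have VC-dimension $m^{o(1)}$ and fit at least as well as majority vote. Write $\eta=r/|F|$ and let the depth be $\tau\log^2m$.

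Our first result holds for $\eta\le m^{-1/2}$ and $0<\tau<3/\pi^2$. The expected generalization gap is then $m^{-\gamma(\tau)+o(1)}$, for an explicit function $\gamma$ that does not depend on $r$. This is a lower bound for every valid guarantee, and a distribution-free guarantee attains it. For $r=m^{\beta+o(1)}$ with $\beta<1$, the expected DeSalvo–Mohri penalty is larger by a power of $m$, which we compute.

Our second result holds for polylogarithmic $r$ and $\eta=o(\log^{-4}m)$. The training error tends to $1/2$ for $\tau<3/\pi^2$ and to $0$ for $\tau>3/\pi^2$. The DeSalvo–Mohri bound on the error already tends to at least $1$ for $\tau>9/(4\pi^2)$. By comparison, a balanced tree interpolates the sample at depth $\lceil\log_2m\rceil$.

Bounds that favor unbalanced trees go back to Golea et al. (1997) and Mansour and McAllester (2000). The local penalty that we use is of the type studied by Scott and Nowak (2006). Its validity is standard, and our contribution is its exact evaluation and the matching lower bound.

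The tendency of greedy splits on noise to fall near the ends is also classical (Breiman et al. 1984; Ishwaran 2015). Cattaneo, Klusowski, and Yu (2026) turn it into lower bounds on uniform error in fixed dimension, and Xu, Cai, and Tan (2026) relate it to stopping rules. Those results describe likely splits. The size of a typical leaf is governed instead by the rare splits that remove a constant fraction of a node. We need their probability, of order $1/\log n$ at a node of size $n$, with its exact constant.

The law that we find agrees asymptotically with the critical beta-splitting rule of Aldous (1996). For that model, Aldous and Pittel (2023) obtained the depth constant $3/\pi^2$, and the limiting jump measure appears in Aldous and Janson (2023). To our knowledge, the connection with greedy trees and the exponents below are new. Our proof uses the Ornstein–Uhlenbeck approximation from change-point theory (Csörgő and Horváth 1997). It also uses a shift comparison in the spirit of Samorodnitsky and Shen (2012), who studied where a stationary process attains its supremum.

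We first list the cited tools, then define the model and reduce it to a Markov chain. The section on learning guarantees analyzes one split, then the size of a leaf, and then proves the two theorems.

## Preliminaries

Labels lie in $\{-1,1\}$. We write $R(f)$ for the error of a classifier and $\widehat R_S(f)$ for its error on an i.i.d. sample $S$ of size $m$. Logarithms are natural and $L=\log m$. The positive constants $c,C$ may change between lines and depend on parameters declared fixed.

Let $D(u\|\bar u)$ be the relative entropy between random signs with means $u$ and $\bar u$, and let $\psi(u)=D(u\|0)$. Then
$$D(u\|\bar u)\le\frac{(u-\bar u)^2}{1-\bar u^2},\qquad \frac{u^2}{2}\le\psi(u)\le u^2,\qquad \psi''(u)=\frac1{1-u^2}.\tag{1}$$

We use five published results.

**(F1)** (Lawler and Trujillo Ferreras 2007, Theorem 6.3; Dimitrov and Wu 2021, Theorem 1.2.) Let $s_t$ be the interpolated partial sums of a uniform ordering of $n$ signs with sum $z$. There is a coupling with a standard Brownian bridge $B$ such that
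$$\mathbb E\exp\Big(c\sup_{t\le n}|s_t-tz/n-\sqrt n\,B(t/n)|\Big)\le Cn^Ce^{z^2/n}.$$

**(F2)** (Nazarov's inequality; Chernozhukov, Chetverikov, and Kato 2017.) Let $\xi_1,\dots,\xi_q$ be jointly Gaussian with variances at least $\varsigma^2$ and arbitrary means. Then $\max_j\xi_j$ lies in a given interval of length $\epsilon$ with probability at most $\epsilon(\sqrt{2\log q}+2)/\varsigma$.

**(F3)** (Pickands 1969.) A continuous centered Gaussian process $U$ with covariance $e^{-|t-t'|/2}$ satisfies $\mathbb P(\max_{[0,1]}U>x)\ge cxe^{-x^2/2}$ for large $x$.

**(F4)** Let $s_i$ be the sum of $i$ draws from a population of signs with mean $\bar u$. Without replacement, $\mathbb P(iD(s_i/i\|\bar u)\ge\lambda)\le2e^{-\lambda}$ (Hoeffding 1963). With replacement, for $\lambda>1$ and $q\ge2$ (Garivier 2013),
$$\mathbb P\Big(\max_{i\le q}iD(s_i/i\|\bar u)\ge\lambda\Big)\le2e\lceil\lambda\log q\rceil e^{-\lambda}.$$

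**(F5)** (Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1.) Consider a family of sets with growth function $\Pi$, and let $\widehat P$ be the empirical measure. With probability at least $1-\delta$, every set $E$ in the family satisfies
$$\widehat P(E)-P(E)\le2\sqrt{\widehat P(E)\log(4\Pi(2m)/\delta)/m}.$$

## Random Composite Trees on Noise

Fix $A\ge1$ and $\tau>0$, and let $m\to\infty$. The following assumptions are in force throughout.

- **Data.** There are $|F|\le m^A$ independent continuous features, and the label is an independent fair sign. Hence $R(f)=1/2$ for every $f$.
- **Nodes.** Each node independently draws a uniform set of $r$ features. Among the threshold splits on these features with two nonempty sides, it takes one with the largest information gain, breaking ties uniformly. Growth stops at pure nodes and at depth $M=\lfloor\tau L^2\rfloor$.
- **Leaves.** The leaf classifiers come from families whose union has VC-dimension at most $v=m^{o(1)}$. Each is at least as accurate as majority vote on the sample points in its leaf. Empirical risk minimization over families containing the constants is one example.

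Let $f$ be the resulting classifier and $\Gamma=R(f)-\widehat R_S(f)$ its generalization gap. Leaf $k$ has depth $d_k$ and contains $m_k$ points, with label sum $z_k$. Of these, $m_k^+\ge(m_k+|z_k|)/2$ are classified correctly.

For two classes, Proposition 2 of DeSalvo and Mohri (2016) bounds $\Gamma$ by the following penalty plus further nonnegative terms:
$$\mathcal P=\sum_k\min\Big(16D_k,\frac{m_k^+}{m}\Big),\qquad D_k=\sqrt{\frac{2\log\Pi_k(m)}m}+\sqrt{\frac{2d_k(r\log\frac e\eta+\log2mr)}m}.$$
Here $\Pi_k(m)\le2(m+1)^v$ is the growth function associated with the family at leaf $k$.

We compare $\mathcal P$ with the local penalty
$$\mathcal Q=\frac1m\sum_k\min\Big(m_k^+,\,2\sqrt{d\,m_k^+}\Big),$$
where $d=M\log(4m|F|)+v\log(2m+1)+\log 4m=m^{o(1)}$. For every data distribution,
$$\mathbb P(\Gamma\le\mathcal Q)\ge1-1/m.\tag{2}$$
To see this, apply (F5) to the sets $\{(x,y):x\in E,\ h(x)=y\}$, where $E$ is defined by at most $M$ thresholds and $h$ is a leaf classifier. Then sum over the leaves.

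Sums over leaves can be studied by following one uniformly chosen *tagged* sample point down the tree. The *state* of a node is the pair $(n,z)$ formed by its size and label sum. We call the state *regular* if $z^2\le n\log^4n$. Large regular states are not pure.

Define a Markov chain $(N_t,Z_t)$ that starts at the state of the root. From an impure state, it draws $r$ independent uniform orderings of the labels and selects the best split. It then moves to a child with probability proportional to the child's size. Pure states are absorbing.

**Lemma 1.** *Up to time $M$, the states visited by the tagged point are within total variation distance $2M^2\eta$ of this chain. Also, for fixed $a>0$ and large $m$,*
$$\mathbb P\big(\exists t\le M:\ N_t\ge m^a\text{ and }(N_t,Z_t)\text{ is irregular}\big)\le m^{-2}.\tag{3}$$

*Proof.* Given the data and the tag, the feature sets $F_0,\dots,F_{M-1}$ along the tagged path are i.i.d. We may therefore draw them in advance and condition on them. Call a feature *repeated* if it belongs to at least two of these sets. The number $j_t$ of repeated features in $F_t$ has mean at most $rM\eta$.

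Run a second path in which every occurrence of a repeated feature is replaced by a new independent column of data. Break ties in both paths using common i.i.d. uniform marks on the candidate splits. The second path reads each column once, and given its past the tag is uniform in its current node. Its states thus form the chain.

The columns of the repeated features are independent of the second path. At its $t$-th node, the $r$ original columns and the $j_t$ substitutes therefore induce i.i.d. orderings. The best split among all of them uses a column common to both paths with probability $(r-j_t)/(r+j_t)\ge1-2j_t/r$. If this happens at every step, the paths agree. A union bound proves the first claim.

Given the columns, every node of the second path belongs to a family of at most $(M+1)(2rm)^M=e^{O(L^3)}$ subsets of the sample. This family does not depend on the labels. By Hoeffding's inequality, each member of size at least $m^a$ is irregular with probability at most $2e^{-(aL)^4/2}$. This gives (3). □

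## Learning Guarantees

Put $\tau_*=3/\pi^2$. For $0\le\theta<1$, define
$$\kappa(\theta)=\int_0^1\frac{x^{-\theta}-1}{1-x}\,dx=\sum_{i\ge1}\frac{\theta}{i(i-\theta)}.$$
This function is increasing and strictly convex, with $\kappa'(0)=\pi^2/6$. Let $\vartheta:[0,\infty)\to[0,1)$ be its inverse. For $0\le a\le1$, set
$$\Lambda(\mu,a)=\int_a^1\vartheta(\mu u)\,du,\qquad I(a,\tau)=\max_{\mu\ge0}\{\Lambda(\mu,a)-\mu\tau\},$$
$$\gamma(\tau)=\min_{0\le a\le1}\Big\{\frac a2+I(a,\tau)\Big\}.$$

In its simplest form, with $r=m^{o(1)}$, $\eta\le m^{-1/2}$ and $\tau<\tau_*$, our main result reads
$$\mathbb E\Gamma=m^{-\gamma(\tau)+o(1)},\qquad \mathbb E\mathcal P=m^{-I(1/2,\tau)+o(1)},\qquad I(\tfrac12,\tau)<\gamma(\tau).$$
The interpretation is that an expected fraction of about $m^{-I(a,\tau)}$ of the sample lies in leaves of size at most $m^a$. A leaf of size $m^a$ overfits by about $m^{-a/2}$ per point.

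Since $\vartheta<1$, the function $I$ is nonincreasing and 1-Lipschitz in $a$, and $I(a,\tau)<1-a$ for $a<1$. Concavity in $\mu$ gives
$$I(a,\tau)=0\iff\tau\ge\partial_\mu\Lambda(0,a)=\tau_*(1-a^2).\tag{4}$$

### The position of a split

In this subsection $n\to\infty$ and $\ell=\log n$. All estimates are uniform over regular states and over $1\le r\le n^{A'}$, for any fixed $A'$. Put $g=\ell^{1/10}$ and $\epsilon=e^{-g/4}$.

We begin with a Gaussian problem. For independent two-sided Brownian motions $W_1,\dots,W_r$, let
$$U_j(t)=\int_{-\infty}^te^{-(t-s)/2}\,dW_j(s),\qquad Y(t)=\max_j\big|U_j(t)-e^{-g/2}U_j(t-g)\big|.$$
Each $U_j$ has covariance $e^{-|t-t'|/2}$. The value $Y(t)$ depends only on the Brownian increments over $[t-g,t]$.

Let $\sigma_T$ be the maximizer of $Y$ on $[-T,T]$. It is almost surely unique, because a continuous Gaussian process on a compact set with nondegenerate increments has a unique maximizer (Kim and Pollard 1990, Lemma 2.6). Here the process is indexed by $j$, a sign, and $t$.

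Let $\Omega$ be the event that, for all $j$ and all $t,t'\in[-2\ell,2\ell]$ with $|t-t'|\le10e^{-g}$,
$$|U_j(t)|\le\ell,\qquad|U_j(t)-U_j(t')|\le\ell e^{-g/2}.$$
Gaussian tail bounds for suprema, summed over $O(r\ell e^g)$ intervals, give $\mathbb P(\Omega^c)\le e^{-c\ell^2}$.

Finally, define $x_0>1$ by $rx_0e^{-x_0^2/2}=\ell^{-4/5}$. Then $x_0\to\infty$ and $x_0=O(\sqrt\ell)$.

**Lemma 2.** *Let $T\in\{\ell-g,\ell-4g\}$.*

*(i) Uniformly over intervals $J\subseteq[-2\ell/3,2\ell/3]$ with $|J|\le2$, we have $\mathbb P(\sigma_T\in J)=(1+o(1))|J|/(2\ell)$.*

*(ii) With probability $1-O(\ell^{-2})$, we have $Y(\sigma_T)>x_0$, and every $t\in[-T,T]$ with $Y(t)\ge Y(\sigma_T)-2\epsilon$ is within $1/\ell$ of $\sigma_T$.*

*Proof.* (i) For any $T>0$, extend the Brownian increments on $[-T-g,T]$ periodically. The same moving average defines a rotation-invariant process on a circle of length $2T+g$, which agrees with $Y$ on $[-T,T]$. Its first maximizer after an independent uniform point is uniformly distributed. When that maximizer lies in $[-T,T]$, it equals $\sigma_T$. Thus, for Borel $E\subseteq[-T,T]$,
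$$\frac{|E|}{2T+g}\le\mathbb P(\sigma_T\in E)\le\frac{|E|+g}{2T+g},\tag{5}$$
where the second inequality follows by taking complements. This proves the lower bound.

For the upper bound, put $w=\sqrt\ell$. For $|s|\le w$, the interval $s+[-T+w,T-w]$ contains $J$ and lies in $[-T,T]$. By stationarity, $\mathbb P(\sigma_T\in J)\le\mathbb P(\sigma_{T-w}+s\in J)$. Averaging over $s$ and applying (5) gives
$$\mathbb P(\sigma_T\in J)\le\frac{|J|}{2w}\,\mathbb P\big(\sigma_{T-w}\in J+[-w,w]\big)\le\frac{|J|}{2w}\cdot\frac{|J|+2w+g}{2(T-w)+g}.$$
This is $(1+o(1))|J|/(2\ell)$.

(ii) On $\Omega$, subtracting $e^{-g/2}U_j(t-g)$ changes $U_j(t)$ by at most $\epsilon$. Also $\epsilon x_0\to0$. By (F3), each of the $r$ moving averages therefore exceeds $x_0$ on a given unit interval with probability at least $cx_0e^{-x_0^2/2}$. The interval $[-T,T]$ contains at least $\ell/g$ unit intervals at mutual distance at least $g$. Independence gives
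$$\mathbb P(Y(\sigma_T)\le x_0)\le\exp\big(-c(\ell/g)\ell^{-4/5}\big)=e^{-cg}.$$

Next let $Y^0=\max_j|U_j|$ and $\delta=1/(2\ell)$. Cover $[-T,T]$ by $O(\ell^2)$ subintervals $E$ of length at most $\delta$. Let $E'$ be the part of $[-T,T]$ at distance at least $\delta$ from $E$. If $\Omega$ holds and the second assertion fails, then $|\max_EY^0-\max_{E'}Y^0|\le4\epsilon$ for some $E$.

Fix $E$, and define
$$\varphi(t)=(1-\operatorname{dist}(t,E)/\delta)_+,\qquad\chi=\varphi'+\varphi/2,\qquad\xi_j=\|\chi\|_2^{-2}\int\chi\,dW_j.$$
Then $\operatorname{Var}\xi_j=\|\chi\|_2^{-2}\ge c\delta$ and $\operatorname{Cov}(U_j(t),\xi_j)=\varphi(t)\operatorname{Var}\xi_j$. Hence the processes $U_j-\xi_j\varphi$ are independent of the $\xi_j$.

Given these processes, $\max_{E'}Y^0$ is constant, while $\max_EY^0$ is a maximum of the $2r$ variables $\pm\xi_j$ shifted by constants. By (F2), the two maxima are within $4\epsilon$ with probability $O(\epsilon\ell)$. Summing over $E$ gives $O(\epsilon\ell^3)=O(\ell^{-2})$. □

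We now return to a regular state $(n,z)$ and write $\bar u=z/n$. In ordering $j$, let $s_i$ be the sum of the first $i$ labels. The information gain of the split after position $i$, multiplied by $n$, is
$$G_j(i)=iD\Big(\frac{s_i}i\Big\|\bar u\Big)+(n-i)D\Big(\frac{z-s_i}{n-i}\Big\|\bar u\Big).\tag{6}$$
Let $G^*=\max_{i,j}G_j(i)$, let $K$ be the selected position, and put $t_i=\log\frac i{n-i}$.

**Proposition 3.** *Uniformly over intervals $J\subseteq[-\ell/2,\ell/2]$ with $|J|\le1$,*
$$\mathbb P(t_K\in J)=\frac{|J|+o(1)}{2\ell}.$$
*Moreover, $\mathbb P(G^*<1)=O(\ell^{-2})$ and $\mathbb EG^*=O(\ell)$.*

*Proof.* By (F4), $\mathbb P(G^*\ge2\lambda)\le4rne^{-\lambda}$. This bounds $\mathbb EG^*$.

For $b\in\{g,4g\}$, call a position $i$ *$b$-interior* if $|t_i|\le\ell-b$. Such positions satisfy $\min(i,n-i)\ge e^b/2$. Every point of $[-\ell+b,\ell-b]$ is within $10e^{-g}$ of one of their values $t_i$. A *$b$-winner* is a maximizer of $\max_jG_j(i)$ among the $b$-interior positions.

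Let $q=\lfloor e^g\rfloor$, and let $\mathcal E$ be generated by the first $q$ and last $q$ labels of all orderings. Positions that are not $g$-interior satisfy $\min(i,n-i)\le q$, so their gains are $\mathcal E$-measurable.

*Interior positions.* We construct one coupling for $b=g$, and a separate one, conditionally on $\mathcal E$, for $b=4g$. If $B$ is a Brownian bridge, then $B(x)/\sqrt{x(1-x)}$, as a function of $\log\frac x{1-x}$, has the law of $U_j$. Define
$$X_j(i)=(s_i-i\bar u)\sqrt{\frac n{i(n-i)}}.$$

For $b=g$, apply (F1) independently to each ordering. By regularity, all coupling errors are at most $\ell^5$, except with probability $e^{-c\ell^5}$. At interior positions we then have, on $\Omega$,
$$X_j(i)=U_j(t_i)+O(\ell^5e^{-g/2}).\tag{7}$$

For $b=4g$, condition on $\mathcal E$. The middle $n'=n-2q$ labels of each ordering are independently and uniformly ordered, with sum $z+O(q)$. Apply (F1) to them at time $in'/n$, which is within $q$ of $i-q$. Partial sums are 1-Lipschitz, so
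$$s_i-i\bar u=\sqrt{n'}\,B(i/n)+O(q),$$
with the same exceptional probability. Since $qe^{-b/2}\le e^{-g}$, (7) holds again on $\Omega$.

In both cases, all the means in (6) are $O(\ell^2e^{-g/2})$. Taylor's formula and (1) give $2G_j(i)=X_j(i)^2(1+O(\ell^4e^{-g}))$. Using $\Omega$ once more,
$$\Big|\max_j\sqrt{2G_j(i)}-Y(t)\Big|\le\epsilon$$
whenever $i$ is $b$-interior and $|t-t_i|\le10e^{-g}$.

Put $\lambda=x_0^2/2-1$. By Lemma 2(ii), with probability $1-O(\ell^{-2})$, every $b$-winner $i$ has gain greater than $\lambda$ and satisfies $|t_i-\sigma_{\ell-b}|\le1/\ell$. In particular, $\mathbb P(G^*<1)=O(\ell^{-2})$.

Now apply Lemma 2(i) to $J$ enlarged or shrunk by $1/\ell$. The events "some $b$-winner has $t_i\in J$" and "every $b$-winner has $t_i\in J$" both have probability
$$(|J|+o(1))/(2\ell).\tag{8}$$
For $b=4g$, this holds conditionally on $\mathcal E$, uniformly. For $b=g$, it proves the upper bound in the proposition.

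*End positions.* Let $\mathcal B\in\mathcal E$ be the event that some position with $\min(i,n-i)\le q$ has gain greater than $\lambda$. At such a position, (1) shows that the larger child contributes $O(q^2/n)\le1$ to (6).

The law of $q$ draws without replacement has density at most $\prod_{i<q}(1-i/n)^{-1}\le2$ relative to draws with replacement. Hence (F4) gives
$$\mathbb P(\mathcal B)\le Crg\lambda e^{-\lambda}\le Cgx_0\ell^{-4/5}=O(\ell^{-1/5}).$$

Suppose that every $g$-winner has $t_i\in J$ and gain greater than $\lambda$, but $t_K\notin J$. Then $\mathcal B$ occurs and some $4g$-winner has $t_i\in J$. By the conditional form of (8), this has probability $O(\mathbb P(\mathcal B)/\ell)=o(1/\ell)$. The lower bound follows. □

Since $dt=dx/(x(1-x))$, the local law of $K/n$ is $dx/(2\ell\,x(1-x))$. This is the critical beta-splitting rule.

**Corollary 4.** *Let $(N',Z')$ be one step of the chain from a regular state $(n,z)$, and let $\Delta=\log(n/N')$. Uniformly for $\theta$ in compact subsets of $[0,1)$, and for $p=1,2,3$,*
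$$\ell\,\mathbb E[e^{\theta\Delta}-1]\to\kappa(\theta),\qquad\ell\,\mathbb E[\Delta^pe^{\theta\Delta}]\to\kappa^{(p)}(\theta).\tag{9}$$
*For large $n$,*
$$\mathbb P(\Delta\ge1)\ge\frac c\ell,\qquad\mathbb E\frac{|Z'|}{N'}\ge\frac c{\ell\sqrt n},\qquad\mathbb E\psi\Big(\frac{Z'}{N'}\Big)-\psi\Big(\frac zn\Big)\le\frac{C\ell}n.\tag{10}$$

*Proof.* Let $\phi(s)$ be $e^{\theta s}-1$ or $s^pe^{\theta s}$. Then $\mathbb E\phi(\Delta)=\mathbb E\Phi(t_K)$, where
$$\Phi(t)=x\,\phi\Big(\log\frac1x\Big)+(1-x)\,\phi\Big(\log\frac1{1-x}\Big),\qquad x=\frac{e^t}{1+e^t}.$$
These functions are locally equicontinuous and bounded by $Ce^{-c|t|}$. The region $|t|>\ell/2$ contributes $o(1/\ell)$. Inside $[-\ell/2,\ell/2]$, each unit interval has probability at most $1/\ell$. Proposition 3 and Riemann sums therefore give
$$\ell\,\mathbb E\phi(\Delta)\to\frac12\int\Phi(t)\,dt=\int_0^1\frac{\phi(\log(1/x))}{1-x}\,dx,$$
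which is (9).

The first inequality of (10) follows by taking $J=[-2,-1]$.

For the second, with probability at least $c/\ell$ we have $|t_K|\le1/2$ and $G^*\ge1$. By (1), the selected ordering then satisfies
$$|s_K|+|z-s_K|\ge|s_K-K\bar u|\ge c\sqrt n.$$
Given the split, the mean of $|Z'|/N'$ is the left-hand side divided by $n$.

The difference in the third inequality equals $\mathbb EG^*/n$. □

### The size of a leaf

For $0<a<1$, let $\mathcal A_a$ be the event that the chain first reaches a size at most $m^a$ strictly before time $M$, and does so at a regular state of size at least $m^{a/2}$.

**Proposition 5.** *For fixed $0<a<1$, both $\mathbb P(N_M\le m^a)$ and $\mathbb P(\mathcal A_a)$ equal $m^{-I(a,\tau)+o(1)}$. If $\tau>\tau_*(1-a^2)$, both tend to $1$.*

*Proof.* Write $\ell_t=\log N_t$. Let $\nu$ be the first time at which $\ell_t\le aL$, the state is irregular, or $t=M$. Before time $\nu$, Corollary 4 applies with $A'=A/a$.

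Fix $\mu\ge0$, and put $V(x)=\int_x^L\vartheta(\mu s/L)\,ds$ for $0\le x\le L$. At a state with logarithmic size $\ell>aL$, set $\theta=\vartheta(\mu\ell/L)$. Then
$$\theta\Delta-C\Delta^2/L\le V(\ell-\Delta)-V(\ell)\le\theta\Delta.$$
By (9), at regular states,
$$\mathbb Ee^{V(\ell-\Delta)-V(\ell)}=1+\frac{\kappa(\theta)+o(1)}\ell=1+\frac{\mu+o(1)}L.$$

Define $\widetilde{\mathbb P}$ by weighting each transition before $\nu$ by $e^{V(\ell_{t+1})-V(\ell_t)}$ and normalizing. The normalizers are at least $1$, so
$$\frac{d\widetilde{\mathbb P}}{d\mathbb P}=\exp\Big(V(\ell_\nu)-\frac{\mu\nu}L+o(L)\Big)\quad\text{and}\quad\frac{d\widetilde{\mathbb P}}{d\mathbb P}\le m.\tag{11}$$

*Upper bound.* On $\{\ell_\nu\le aL\}$, the density is at least $m^{\Lambda(\mu,a)-\mu\tau-o(1)}$. Choosing the best $\mu$ and using (3) gives
$$\mathbb P(N_M\le m^a)\le m^{-I(a,\tau)+o(1)}+m^{-2}.$$

*Lower bound.* Take $\mu$ such that $\tau':=\partial_\mu\Lambda(\mu,a)<\tau$. By (9), before time $\nu$ the tilted conditional moments are
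$$\widetilde{\mathbb E}\Delta=\frac{\kappa'(\theta)+o(1)}\ell,\qquad\widetilde{\mathbb E}\Delta^2=O(1/L).$$

Let $\Theta(x)=\int_x^Ls\,\vartheta'(\mu s/L)\,ds$. Then $\Theta(aL)=\tau'L^2$, $\Theta'=O(L)$ and $\Theta''=O(1)$. Since $\vartheta'(\mu\ell/L)\kappa'(\theta)=1$, the increments of $\Theta(\ell_t)$ before $\nu$ have conditional mean $1+o(1)$ and second moment $O(L)$. Their martingale part has total variance $O(L^3)$.

Three statements therefore hold with $\widetilde{\mathbb P}$-probability tending to one:

- $\Theta(\ell_\nu)=\nu+o(L^2)$, by Chebyshev's inequality.
- No jump of $\ell_t$ up to time $\nu$ exceeds $L^{3/4}$, by the second moment bound and a union bound.
- Every state of size at least $m^{a/2}$ up to time $M$ is regular, by (3) and (11).

The first two give $\nu\le(\tau'+o(1))L^2<M$. By the third, the chain then stops because $\ell_\nu\le aL$. Thus $\mathcal A_a$ occurs, with $\ell_\nu=aL+o(L)$ and $\nu=(\tau'+o(1))L^2$. By (11),
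$$\mathbb P(\mathcal A_a)\ge m^{-\Lambda(\mu,a)+\mu\tau'-o(1)}.$$

Let $\mu^*$ be the maximizer in the definition of $I(a,\tau)$. By strict concavity, every $\mu>\mu^*$ has $\tau'<\tau$. As $\mu\downarrow\mu^*$, we have $\Lambda(\mu,a)-\mu\tau'\to I(a,\tau)$, because either $\mu^*=0$ or $\tau'\to\tau$. This proves the lower bound.

If $\tau>\tau_*(1-a^2)$, we may take $\mu=0$. Then $\widetilde{\mathbb P}=\mathbb P$, and the last claim follows. □

### Exact exponents

**Theorem 6.** *In the noise model above, assume $\eta\le m^{-1/2}$ and $0<\tau<\tau_*$.*

*(a) Both $\mathbb E\Gamma$ and $\mathbb E\mathcal Q$ equal $m^{-\gamma(\tau)+o(1)}$. Every nonnegative statistic that bounds $\Gamma$ with probability at least $1-1/m$ has expectation at least $m^{-\gamma(\tau)-o(1)}$.*

*(b) If $r=m^{\beta+o(1)}$ with $0\le\beta<1$, then $\mathbb E\mathcal P=m^{-I((1+\beta)/2,\,\tau)+o(1)}$.*

*(c) For every such $\beta$, we have $I(\frac{1+\beta}2,\tau)\le I(\frac12,\tau)<\gamma(\tau)$. Moreover,*
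$$\gamma(\tau)\ge\frac12-\frac{\pi^2}2\tau,\qquad I(\tfrac12,\tau)\le\frac12-2\sqrt{\tau\log2}+2\tau.$$

*Proof.* By (4), $\gamma(\tau)\le\frac12\sqrt{1-\tau/\tau_*}<\frac12$. The exponent in (b) is also less than $\frac12$. The error $2M^2\eta\le m^{-1/2+o(1)}$ of Lemma 1 is thus negligible. We may compute with the chain in place of the tagged point.

(a) For any fixed integer $q$, Proposition 5 gives
$$\mathbb EN_M^{-1/2}\le\sum_{i=1}^qm^{-(i-1)/(2q)}\,\mathbb P(N_M\le m^{i/q})\le m^{-\gamma(\tau)+1/(2q)+o(1)}.$$
Since $\mathcal Q\le2\sqrt d\sum_k(m_k/m)\,m_k^{-1/2}$ and $q$ is arbitrary, $\mathbb E\mathcal Q\le m^{-\gamma(\tau)+o(1)}$.

In the other direction,
$$\Gamma\ge\frac12\sum_k\frac{m_k}m\cdot\frac{|z_k|}{m_k}.$$
The process $Z_t/N_t$ is a martingale, so its absolute value is a submartingale. On $\mathcal A_a$, apply the second inequality of (10) to the step taken from the first state of size at most $m^a$. This step ends by time $M$, so
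$$\mathbb E\frac{|Z_M|}{N_M}\ge\frac c{Lm^{a/2}}\,\mathbb P(\mathcal A_a)=m^{-a/2-I(a,\tau)+o(1)}.$$
Optimizing over $a\in(0,1)$ and using continuity gives $\mathbb E\Gamma\ge m^{-\gamma(\tau)-o(1)}$.

Any statistic as in the statement has expectation at least $\mathbb E\Gamma-1/m$. By (2), this includes $\mathcal Q$, which completes (a).

(b) Put $a_0=(1+\beta)/2$. Unless the root is pure, which has probability $2^{1-m}$, we have $mD_k=m^{a_0+o(1)}$ uniformly in $k$. Also $m_k/2\le m_k^+\le m_k$. It therefore suffices to evaluate $\mathbb E\min(1,m^{a_0}/N_M)$.

This expectation is at least $\mathbb P(N_M\le m^{a_0})=m^{-I(a_0,\tau)+o(1)}$. The grid argument from (a) gives an upper bound with exponent $\min_a\{(a-a_0)_++I(a,\tau)\}$. That minimum is $I(a_0,\tau)$, because $I$ is nonincreasing and 1-Lipschitz in $a$.

(c) The first inequality is monotonicity. For the strict one, we check that $a/2+I(a,\tau)>I(\frac12,\tau)$ for every $a\in[0,1]$.

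- For $0<a\le\frac12$, use monotonicity.
- For $\frac12<a<1$, use the Lipschitz bound.
- For $a=1$, use $I(\frac12,\tau)<\frac12$.
- For $a=0$, use (4) if $I(\frac12,\tau)=0$. Otherwise the maximizing $\mu$ for $a=\frac12$ is positive, and $\Lambda(\mu,0)>\Lambda(\mu,\frac12)$.

The series for $\kappa$ gives $\frac\theta{1-\theta}\le\kappa(\theta)\le\frac{\pi^2}6\frac\theta{1-\theta}$, and hence
$$\frac s{s+\pi^2/6}\le\vartheta(s)\le\frac s{s+1}.$$
For $\mu=\pi^2/2$, we get $\vartheta(\mu u)\ge3u/(3u+1)$. This increasing function has mean $1-\frac13\log4>\frac12$ on $[0,1]$. Thus $\Lambda(\mu,a)\ge(1-a)/2$ for all $a$, which gives the bound on $\gamma$.

For $u\ge\frac12$ and any $\mu\ge0$, we have $1-\vartheta(\mu u)\ge1/((\mu+2)u)$. Hence
$$\frac12-I(\tfrac12,\tau)\ge\min_{\mu\ge0}\Big\{\frac{\log2}{\mu+2}+\mu\tau\Big\}\ge2\sqrt{\tau\log2}-2\tau.\qquad\square$$

For small $\tau$, the true exponent falls below $1/2$ by $O(\tau)$, while the exponent of $\mathcal P$ falls by at least order $\sqrt\tau$. When $\beta=0$, the proof uses only that $D_k=m^{-1/2+o(1)}$. Removing constants, logarithms or the depth factor from $D_k$ therefore cannot repair this loss.

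### The overfitting threshold

The location of the transition needs a much weaker assumption on $\eta$.

**Theorem 7.** *In the noise model above, assume $r\le L^A$ and $\eta=o(L^{-4})$. The following limits hold in probability.*

*(a) In the tree grown without a depth limit, the leaf depth of a uniformly chosen sample point, divided by $\log^2m$, tends to $3/\pi^2$.*

*(b) $\widehat R_S(f)\to\frac12$ if $\tau<3/\pi^2$, and $\widehat R_S(f)\to0$ if $\tau>3/\pi^2$.*

*(c) $\mathcal P\to0$ if $\tau<9/(4\pi^2)$, and $\widehat R_S(f)+\mathcal P\to1$ if $\tau>9/(4\pi^2)$.*

*Proof.* By Lemma 1, we may replace the tagged point by the chain for any $O(L^2)$ steps.

(a) Let $j_0=\lceil\frac32\log L\rceil$. Let $\omega$ be the first time at which $\ell_t=\log N_t<j_0$ or the state is irregular. Before $\omega$ we have $N_t\ge L^{3/2}$ and $r\le N_t^A$, so Corollary 4 applies uniformly.

By (9), each step before $\omega$ decreases $\ell_t^2$ in conditional mean by
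$$2\ell_t\,\mathbb E\Delta-\mathbb E\Delta^2=\pi^2/3+o(1).$$
Therefore $\mathbb E\omega\le(\tau_*+o(1))L^2$.

For any $0<\tau'<\tau_*$, (4) provides an $a>0$ with $I(a,\tau')>0$. Proposition 5 and (3) then give $\mathbb P(\omega\le\tau'L^2)\to0$. Together with the bound on the mean, this shows that $\omega/L^2\to\tau_*$ in probability.

We next show that $\ell_\omega<j_0$ with probability tending to one. For an integer $j\in[j_0,L]$, let $\omega_j=\min(\omega,\inf\{t:\ell_t<j\})$. By the first inequality of (10), the expected number of times $t<\omega$ with $\ell_t\in[i,i+1)$ is $O(i)$. Also $\mathbb E\psi(Z_0/m)\le1/m$. The third inequality of (10) now gives
$$\mathbb E\psi(Z_{\omega_j}/N_{\omega_j})\le\frac1m+C\sum_{i\ge j}i^2e^{-i}\le Cj^2e^{-j}.$$

If $\ell_\omega\in[j,j+1)$, then $\omega_j=\omega$ and the state at that time is irregular. By (1), this forces $\psi(Z_\omega/N_\omega)\ge j^4e^{-j-1}/2$. Markov's inequality bounds the probability of this event by $Cj^{-2}$. Summing over $j$ gives $\mathbb P(\ell_\omega\ge j_0)=O(1/j_0)\to0$.

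Every split removes at least one point. From a size below $e^{j_0}$, the chain thus becomes pure within $O(L^{3/2})$ further steps. It is not pure before $\omega$, so (a) follows.

(b) If $\tau>\tau_*$, then by (a) the expected fraction of points in impure leaves tends to zero. Hence $\widehat R_S(f)\to0$.

If $\tau<\tau_*$, then for some $a>0$ we have $N_M>m^a$ with probability tending to one. Thus
$$\mathbb E\mathcal Q\le\mathbb E\min\big(1,2\sqrt{d/N_M}\big)+o(1)\to0.$$
The claim follows from (2) and $\Gamma\ge0$.

(c) If $\tau<\frac34\tau_*$, then (4) gives $I(a,\tau)>0$ for some $a>\frac12$. Consequently
$$\mathbb E\mathcal P\le\mathbb E\min\big(1,m^{1/2+o(1)}/N_M\big)+o(1)\to0.$$

For the other case, note that $16D_k\ge m^{-1/2}$ unless the root is pure. Hence
$$0\le1-\widehat R_S(f)-\mathcal P=\sum_k\Big(\frac{m_k^+}m-16D_k\Big)_+\le\sum_{k:\,m_k>\sqrt m}\frac{m_k}m.$$
If $\tau>\frac34\tau_*$, the expectation of the last sum tends to zero, by Proposition 5 with $a=\frac12$. □

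## Conclusion

On binary noise with sparse feature sampling, we determined both the generalization gap of a random composite tree and the value of the DeSalvo–Mohri penalty. Under the assumptions of Theorem 6, the exponent of the expected penalty can be raised from $I(\frac{1+\beta}2,\tau)$ to $\gamma(\tau)$ and no further. Under those of Theorem 7, the range of depths over which the penalty vanishes can be extended by a factor of exactly $4/3$.

The results are asymptotic and concern single trees. They do not cover a constant sampling fraction $\eta$, where features recur along a path and the Markov reduction no longer applies.
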